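# THE OPTIMAL ALLOCATION FOR WEIGHTED ENSEMBLE SAMPLING WITH PRESCRIBED BINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the smallest variance that weighted ensemble (WE) can reach in a steady-state computation on a given finite set of bins, in the limit of long times and then many particles. We assume a uniformly ergodic chain, a bounded observable, bins of positive mass, and an almost everywhere positive variance function. The minimum is over all adaptive allocation rules and a class of symmetric resampling schemes that includes multinomial, residual and shuffled systematic resampling. It is the value of a deterministic minimum mean cycle problem, and it is attained by a self-tuning algorithm that needs no model of the chain. An explicit time-independent rule, based on powers of two, comes within 4.1% of it. In a family of seven-state examples, the minimum exceeds the previous lower bound, and lies below the variance of earlier optimized allocations, by unbounded factors.

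**Key words.** Markov chains, weighted ensemble, systematic resampling, optimal allocation, steady state, submodular functions

**AMS subject classifications.** 65C05, 65C35, 65C40, 90C27

## 1. Introduction

Weighted ensemble (WE), due to Huber and Kim [12], simulates $N$ weighted copies of a Markov chain and repeatedly resamples them inside bins. Averaging an observable over $T$ generations gives an estimate $\theta_T$ of its steady-state mean. Once the bins are chosen, the user must decide how many particles to place in each of them.

Building on [1], Aristoff and Zuckerman [3] proposed an allocation proportional to the bin weight times a value function, which they compute from a Markov model on the bins. Their rule approximately minimizes one term of the variance, the one due to the next mutation step. They justify it exactly, and show that selection adds no variance, when every bin is a single point. The journal version [4] minimizes the same term for general bins, using the solution of the exact Poisson equation.

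The strongest later result we know of is by Webber, Aristoff and Simpson [17]; see also [5]. With $\sigma$ the variance function defined below, they prove that $\liminf_T NT\operatorname{Var}\theta_T\ge\mu(\sigma)^2$ for every WE scheme. They also show that this constant is approached as $N$ grows and the bins are suitably refined. For prescribed bins it is in general out of reach. Liu et al. [13] optimize the allocation on prescribed bins over a finite horizon, for multinomial resampling. In that case the variance of a generation involves only the current allocation [2], so generations can be optimized separately. For the less noisy systematic resampling used in [3], the variance depends on the ratios of old to new particle weights. This couples different bins and different generations.

This article solves the steady-state problem for prescribed bins. Our standing assumptions are uniform ergodicity, a bounded observable, bins of positive mass, and $\sigma>0$ almost everywhere. We let $T\to\infty$ first and then $N\to\infty$.

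- We identify the exact optimal constant $\Lambda\ge\mu(\sigma)^2$ among all adaptive allocations and all *stable, symmetric* resampling schemes, as defined in Section 3.1. It is attained without prior knowledge of the chain (Theorem 2).
- We give an explicit value function whose variance constant is at most $1.041\,\Lambda$ (Theorem 3).
- We show that $\Lambda/\mu(\sigma)^2$ is unbounded, and that within this resampling class the rules of [3, 4] can exceed $\Lambda$ by an unbounded factor (Proposition 5).
- We also find the optimal constant when symmetry is dropped, so that resampling may use the exact Poisson solution (Theorem 11).

Several tools are borrowed. The martingale decomposition follows [2, 3, 17]. Variance terms built from fractional parts are familiar from resampling [18], and cell-based splitting has long been optimized in particle transport [7]. Shuffling before systematic resampling is suggested in [6]. The potential in Section 5.4 is a discrete version of Mañé's [14]. The nested sets in Section 2.4 are Fujishige's decomposition [9]. Rounding to powers of two, with its constant, comes from Roundy's work on inventory control [15]; see [8] for submodular costs and [16] for the randomized argument.

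Section 2 describes the algorithm and states the main results. Section 3 defines the resampling schemes and the self-tuning procedure. Section 4 works out an example, and Section 5 contains the proofs.

## 2. Algorithm

Let $K$ be a Markov kernel on a standard Borel space, with stationary distribution $\mu$, and let $f$ be a bounded observable. The space is divided into a finite set $\mathcal R$ of $R$ bins. All functions are measurable, and $\|\cdot\|$ is the supremum norm. We assume that for some $A<\infty$ and $\rho\in(0,1)$,
$$\|K^t\varphi-\mu(\varphi)\|\le A\rho^t\|\varphi\|\qquad\text{for all bounded }\varphi\text{ and }t\ge0. \tag{1}$$
Define the bounded functions
$$h=\sum_{t\ge0}K^t\bigl(f-\mu(f)\bigr),\qquad g=Kh,\qquad \sigma=\sqrt{K(h^2)-(Kh)^2}.$$
Throughout, we also assume that $\mu(r)>0$ for each bin $r$ and that $\sigma>0$ $\mu$-almost everywhere. The motion between bins need not be Markovian.

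### 2.1. Algorithm sketch

**Algorithm 1** (WE [3]). Start from $N$ particles $\xi_0^i$ with positive weights $\omega_0^i$ of sum 1. For $t=0,1,\dots$:

- *Allocation.* Let $\omega_t(r)$ be the total weight in bin $r$. Choose nonnegative integers $N_t(r)$ of sum $N$, positive exactly when $\omega_t(r)>0$.
- *Selection.* Draw $N_t(r)$ children from the parents in bin $r$, so that parent $i$ has $N_t(r)\omega_t^i/\omega_t(r)$ children on average. Each child gets weight $\omega_t(r)/N_t(r)$.
- *Mutation.* Move the children independently by $K$, keeping their weights.

The estimate of $\mu(f)$ is $\theta_T=T^{-1}\sum_{t=1}^T\sum_i\omega_t^if(\xi_t^i)$.

As in [3], a *value function* $v_t:\mathcal R\to(0,\infty)$ defines an allocation through
$$N_t(r)\approx Np_t(r),\qquad p_t(r)=\frac{\omega_t(r)v_t(r)}{\sum_s\omega_t(s)v_t(s)}. \tag{2}$$
Multiplying $v_t$ by a constant has no effect. Our lower bounds apply to all allocations, whether or not they have this form.

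### 2.2. The cost of an allocation

Let $X_0\sim\mu$ and $X_1\sim K(X_0,\cdot)$. For bins $s,r$, set
$$m(r)=\int_r\sigma^2\,d\mu,\qquad c(s,r)=\min_{a\in\mathbb R}\mathbb E\Bigl[\mathbb 1_{X_0\in s,\,X_1\in r}\,\bigl(g(X_1)-a\bigr)^2\Bigr].$$
Thus $m(r)>0$ measures the mutation noise in $r$, while $c(s,r)$ measures how different the particles arriving in $r$ from $s$ are.

Write $\{q\}$ for the fractional part of $q$, and put
$$\psi(q)=\{q\}(1-\{q\}),\qquad \ell(a,b)=\frac{b^2}{a}\,\psi(a/b)\quad(a,b>0).$$
For $x,y\in(0,\infty)^{\mathcal R}$, define
$$L(x,y)=\sum_r m(r)y(r)+\sum_{s,r}c(s,r)\,\ell\bigl(x(s),y(r)\bigr). \tag{3}$$
We will see that $L(x,y)/N$ is the leading term in the variance of a generation whose children have weights $y(r)/N$, when the previous children had weights $x(s)/N$.

In steady state, having $N$ particles restricts these rescaled weights to
$$\mathcal W=\Bigl\{x\in(0,\infty)^{\mathcal R}:\ \sum_r\mu(r)/x(r)=1\Bigr\}.$$
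A value function $v$ corresponds to the point $x^v\in\mathcal W$ given by
$$x^v(r)=\frac{\sum_s\mu(s)v(s)}{v(r)}.$$
Let $\Lambda$ be the infimum of the mean cost over cycles:
$$\Lambda=\inf\Bigl\{\frac1n\sum_{k=1}^nL(x_{k-1},x_k):\ n\ge1,\ x_k\in\mathcal W,\ x_0=x_n\Bigr\}. \tag{4}$$
Cauchy–Schwarz and the choice $x\equiv1$ give
$$\mu(\sigma)^2\le\Bigl(\sum_r\sqrt{\mu(r)m(r)}\Bigr)^2\le\Lambda\le\mu(\sigma^2).$$
The left side is the bound of [17]. The right side is the variance constant of independent particles.

### 2.3. Optimal particle allocation

Define
$$\tau_N=\inf_{\varepsilon>0}\Bigl(\frac1{\varepsilon\sqrt N}+\sqrt{\mu(\sigma<\varepsilon)}\Bigr).$$
Then $\tau_N\to0$, and $\tau_N=O(N^{-1/2})$ if $\sigma$ is bounded away from zero. Below, $C$ denotes constants that depend only on $K$, $f$, the bins, and the stability constant $\kappa$ of Section 3.1. The initial ensemble is arbitrary, and $N\ge2R$.

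**Theorem 2.** *Under the assumptions of this section, the following hold.*

*(a) For every allocation rule and every stable, symmetric resampling scheme,*
$$\liminf_{T\to\infty}NT\operatorname{Var}\theta_T\ge\Lambda-C\tau_N.$$

*(b) There is a deterministic sequence of value functions, independent of $N$, for which shuffled systematic resampling gives*
$$\limsup_{T\to\infty}NT\operatorname{Var}\theta_T\le\Lambda+CN^{-1/2}.$$

*(c) Algorithm 4 accesses $K$ only through simulation, and uses $O(\sqrt T\log T)$ steps beyond the $NT$ steps of WE. For all sufficiently large $N$, its full version satisfies*
$$\limsup_{T\to\infty}NT\operatorname{Var}\theta_T\le\Lambda+CN^{-1/2}\log^2N.$$
*Its fast version satisfies the same bound with $\Lambda$ replaced by $\alpha\Lambda$, where $\alpha=1/(2\ln^22)<1.041$.*

The rules in (a) may use $K$, $h$, the particle positions and the whole history. The theorem therefore concerns the total variance, from both selection and mutation, over all generations.

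### 2.4. An explicit value function

For $S\subseteq\mathcal R$, let $\mu(S)=\sum_{r\in S}\mu(r)$ and
$$F(S)=\sum_{r\in S}m(r)+\sum_{s\notin S,\ r\in S}c(s,r).$$
Start with $S_0=\emptyset$. As long as $S_{j-1}\ne\mathcal R$, let $S_j$ attain
$$\lambda_j=\min_{S\supsetneq S_{j-1}}\frac{F(S)-F(S_{j-1})}{\mu(S\setminus S_{j-1})}.$$
These are parametric minimum cut problems, and the $\lambda_j$ are positive (Section 5.7). Define
$$v^*(r)=\sqrt{\lambda_j}\quad\text{for }r\in S_j\setminus S_{j-1},\qquad \Lambda_0=\Bigl(\sum_r\mu(r)v^*(r)\Bigr)^2.$$
For $u\in[0,1)$, round each $v^*(r)$ up to the nearest point of $2^{u+\mathbb Z}$, and call the result $v_u(r)$. Up to scale this produces at most $R$ value functions. Let $v^\circ$ be one of them that minimizes $L(x^v,x^v)$.

**Theorem 3.** *We have*
$$\Lambda_0\le\Lambda\le L(x^{v^\circ},x^{v^\circ})\le\alpha\Lambda_0. \tag{5}$$
*With $v_t\equiv v^\circ$ and shuffled systematic resampling,*
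$$\limsup_{T\to\infty}NT\operatorname{Var}\theta_T\le\alpha\Lambda+CN^{-1/2}.$$

In words, bins that exchange dissimilar particles are pooled and share one value, and the values of different pools differ by powers of two. If every bin is a single point, then $c=0$ and $v^*=\sigma$, which recovers the rule of [3]. We do not determine when cycles of length $n>1$ are needed in (4). By (5), they save less than 4.1%.

## 3. Mathematical framework

Write $\hat\xi_t^i,\hat\omega_t^i$ for the children and their weights, so that $\xi_{t+1}^i\sim K(\hat\xi_t^i,\cdot)$ and $\omega_{t+1}^i=\hat\omega_t^i$. Let $C_t^i$ be the number of children of parent $i$. Set
$$\eta_t=\sum_i\omega_t^i\delta_{\xi_t^i},\qquad \hat\eta_t=\sum_i\hat\omega_t^i\delta_{\hat\xi_t^i},\qquad \Omega_t=\sum_i(\hat\omega_t^i)^2.$$
Let $W_t(r)=N\omega_t(r)/N_t(r)$ be the rescaled weight of a child in bin $r$, with $W_t(r)=1$ if the bin is empty.

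The $\sigma$-algebra $\mathcal F_t$ contains everything up to and including the $t$-th allocation, along with any auxiliary randomness used so far. In particular, $W_t$ and $\Omega_t$ are $\mathcal F_t$-measurable. The $\sigma$-algebra $\hat{\mathcal F}_t$ also contains the $t$-th selection. The selection and mutation rules hold conditionally on $\mathcal F_t$ and $\hat{\mathcal F}_t$, respectively, so
$$\mathbb E[\hat\eta_t(\varphi)\mid\mathcal F_t]=\eta_t(\varphi),\qquad \mathbb E[\eta_{t+1}(\varphi)\mid\hat{\mathcal F}_t]=\hat\eta_t(K\varphi). \tag{6}$$

### 3.1. Resampling

For $t\ge1$, divide the parents into *groups*
$$G_t(s,r)=\{i:\ \hat\xi_{t-1}^i\in s,\ \xi_t^i\in r\}.$$
The members of a group share a bin and a weight. We use two properties of a resampling scheme, each required for all $t\ge1$.

- The scheme is *stable* if, for a constant $\kappa$ independent of $N$ and $t$, and all bounded $\varphi$,
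$$\operatorname{Var}(\hat\eta_t(\varphi)\mid\mathcal F_t)\le\kappa\|\varphi\|^2\Omega_t.$$
- The scheme is *symmetric* if, given $\mathcal F_t$, the law of $(C_t^i)_i$ is invariant under permutations within groups, and $\operatorname{Cov}(C_t^i,C_t^j\mid\mathcal F_t)\le0$ for distinct $i,j$ in one group.

Any scheme with conditionally independent children is stable with $\kappa=1$. Multinomial and residual resampling, applied independently in each bin, are stable and symmetric.

The behavior of systematic resampling depends on the order of the parents [6], which [3] leaves open. We fix the order as follows. In bin $r$, list the parents group by group, with a fresh uniformly random order inside each group. (At $t=0$ any order will do.) Following this list, tile $[0,N_t(r))$ by half-open intervals of lengths $N_t(r)\omega_t^i/\omega_t(r)$. Let $C_t^i$ count the points of $U+\mathbb Z$ in the $i$-th interval, where $U$ is uniform on $[0,1)$. Bins are treated independently.

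We call this *shuffled systematic resampling*. Proposition 7 shows that it is stable and symmetric. Schemes that order parents by position or by genealogy are generally not symmetric; see Section 5.9.

### 3.2. Integer allocation

We implement (2) as in [3]. Suppose $M_t$ bins are occupied. Each of them receives one child. The remaining children are distributed so that bin $r$ receives $(N-M_t)p_t(r)$ of them, rounded up or down. Hence, in occupied bins,
$$(N-R)\,p_t(r)\le N_t(r)\le Np_t(r)+2. \tag{7}$$
*Uniform allocation* is the same procedure with $p_t(r)=1/M_t$ in occupied bins.

### 3.3. Updating the value function

We estimate $\mu(r)$, $m(r)$ and $c(s,r)$ from a few short forked trajectories. Fix a reference point $\xi_*$. A *score of length $n$ at $\xi$* is
$$\sum_{j=1}^n\bigl(f(Z_j)-f(Z_j')\bigr),$$
where $Z$ and $Z'$ are independent $K$-chains started at $\xi$ and $\xi_*$.

**Algorithm 4** (Self-tuning WE). Let $B=\max(1,\log N)$. Run Algorithm 1 with allocation (2) and shuffled systematic resampling. Divide time into epochs, the $k$-th of which has $k$ generations. Before the first allocation of epoch $k$, do the following.

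- *Probe.* Draw $X$ from the current measure $\eta_t$, and draw $X',X''$ independently from $K(X,\cdot)$. Generate independent scores $Y_1,Y_2$ at $X'$ and $Y_3,Y_4$ at $X''$, of length $\lceil\log(k+1)\rceil$. With $\Delta=f(X')-f(X'')$, record for all $s,r$
$$\mathbb 1_{X\in r},\qquad \tfrac12\mathbb 1_{X\in r}(\Delta+Y_1-Y_3)(\Delta+Y_2-Y_4),\qquad \mathbb 1_{X\in s,\,X'\in r}\,(1,\ Y_1,\ Y_1Y_2).$$
- *Estimate.* Average these records over the first $k$ probes to get $\tilde\mu(r)$, $\tilde m(r)$ and $(a_0,a_1,a_2)$. Set $\tilde c(s,r)=(a_2-a_1^2/a_0)_+$, or $0$ if $a_0=0$. The *estimated cost* of a pair $v,v'$ is $L(x^v,x^{v'})$ computed from $\tilde\mu,\tilde m,\tilde c$.
- *Choose values, full version.* Fix a finite $1/k$-net of $[1,B]^{\mathcal R}$. Among cycles of $k$ value functions from this net, find one of least mean estimated cost. Use its members in order during the epoch.
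- *Choose values, fast version.* Use throughout the epoch the function $v^\circ$ computed from $\tilde\mu,\tilde m,\tilde c$, scaled to have minimum 1. If $\tilde\mu$ or $\tilde m$ has a nonpositive entry, or if $\max v^\circ>B$, use $v\equiv1$ instead.

There are $O(\sqrt T)$ epochs up to time $T$, so the probes cost $O(\sqrt T\log T)$ simulation steps. We count only simulation steps. The search in the full version is exhaustive, and its role is to show that $\Lambda$ can be reached without a model.

## 4. Example: gain over earlier allocations

Take seven states in five bins,
$$\{o\},\quad\{e\},\quad a=\{a_0,a_1\},\quad b=\{b_0,b_1\},\quad\{z\},$$
and let $f=\mathbb 1_z$. For small $\varepsilon>0$, the transitions are as follows.

- From $o$ or $z$, go to $e$ with probability $\varepsilon^2$, and otherwise to $o$.
- From $a_y$, go to $a_y$ or $b_y$ with probability $1/2$ each.
- From $e$, draw $y\in\{0,1\}$ with $\mathbb P(y=1)=\varepsilon^2$, and move as from $a_y$.
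- From $b_y$, go to $a_y$ with probability $1-\varepsilon$. Otherwise go to $o$ if $y=0$, and to $z$ if $y=1$.

This is a source-sink problem in which the bins miss a slow variable $y$.

We give the earlier rules exact inputs. The rule of [3] is $v(r)^2=\operatorname{Var}_{Q(r,\cdot)}\phi$, where $Q(s,r)=\mathbb P(X_1\in r\mid X_0\in s)$ and $\phi$ solves the Poisson equation for $Q$ and $f$. The rule of [4] takes $v_t(r)^2$ to be the weighted mean of $\sigma^2$ over the parents in $r$. By the *variance constant* of a rule we mean $\liminf_N\liminf_TNT\operatorname{Var}\theta_T$.

**Proposition 5.** *As $\varepsilon\to0$,*
$$\mu(\sigma)^2\asymp\varepsilon^6,\qquad\Lambda\asymp\varepsilon^5,\qquad\mu(\sigma^2)\asymp\varepsilon^4.$$
*With any stable, symmetric resampling, the variance constant is at least of order $\varepsilon^4$ for uniform allocation, and at least of order $\varepsilon^2$ for the rules of [3] and [4].*

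*Proof.* The chain is finite, irreducible and aperiodic. Put $\beta=\varepsilon^2/(1+3\varepsilon)$ and $J=\varepsilon^2\beta$. The balance equations give
$$\mu(e)=\beta,\qquad\mu(a)=(2-\varepsilon)\beta/\varepsilon,\qquad\mu(b)=\beta/\varepsilon,\qquad\mu(z)=J.$$
The states with $y=1$ carry a fraction $\varepsilon^2$ of both $a$ and $b$. Substitution in $h-Kh=f-J$ shows that, up to an additive constant,
$$h(o)=0,\quad h(z)=1,\quad h(e)=\beta,\quad h(a_y)=y-3\varepsilon\beta,\quad h(b_y)=h(a_y)+2J.$$
Thus $\sigma$ is positive and constant on each bin, with
$$\sigma^2(o)=\sigma^2(z)\asymp\varepsilon^6,\qquad\sigma^2(e)\asymp\varepsilon^2,\qquad\sigma^2(a_y)=J^2\asymp\varepsilon^8,\qquad\sigma^2(b_y)\asymp\varepsilon^7.$$
This gives the orders of $\mu(\sigma)^2$ and $\mu(\sigma^2)$.

For $r\in\{a,b\}$ we have $c(s,r)=\varepsilon^2(1-\varepsilon^2)\,\mathbb P(X_0\in s,X_1\in r)$. For the other bins $r$ we have $c(s,r)=0$. In particular, $c(b,a)\asymp\varepsilon^3$ and $m(e)\ge c(e,a)\asymp\varepsilon^4$.

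Take $x(o)=2\mu(o)$, and $x(r)=2(1-\mu(o))\asymp\varepsilon$ on the other bins. Then $x\in\mathcal W$, and the second sum in $L(x,x)$ vanishes. So $\Lambda\le L(x,x)=O(\varepsilon^5)$. Conversely, $\ell(p,q)\ge(q-p)_+$, so every cycle satisfies
$$m(e)x_{k-1}(e)+c(e,a)\,\ell\bigl(x_{k-1}(e),x_k(a)\bigr)\ge c(e,a)x_k(a)\ge c(e,a)\mu(a).$$
Summing around the cycle gives $\Lambda\gtrsim\varepsilon^5$.

By Proposition 10 below, each of the three rules has variance constant at least
$$L(x,x)\ge c(b,a)\bigl(x(a)-x(b)\bigr),$$
where $x\in\mathcal W$ is the point belonging to the rule. For uniform allocation $x(r)=5\mu(r)$, and the right side has order $\varepsilon^4$.

For [4] we have $v=\sigma$. For [3], the function $\phi$ is obtained from $h$ by replacing $y$ with $\varepsilon^2$. This gives $v(o)=v(z)=\sigma(o)$ and $v(e)=v(a)=J$. It also gives $v(b)^2\gtrsim\varepsilon^3$, because $Q(b,z)=\varepsilon^3$. For both rules, therefore,
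$$\frac{x(b)}{x(a)}=\frac{v(a)}{v(b)}\to0,\qquad x(a)\ge\frac{\mu(o)v(o)}{v(a)}\asymp\varepsilon^{-1}.$$
Hence $L(x,x)\gtrsim\varepsilon^2$. ∎

In this example the earlier optimized rules lose to independent particles by a factor at least of order $\varepsilon^{-2}$. The value function $v^\circ$, on the same bins, beats independent particles by a factor of order $\varepsilon^{-1}$.

## 5. Mathematical analysis

We write $|x|=\max_r|x(r)|$ and $\langle a_t\rangle_T=T^{-1}\sum_{t=1}^T\mathbb E[a_t]$. Terms $o(1)$ vanish as $T\to\infty$ with $N$ fixed. Put
$$m_*=\min_rm(r),\qquad\mu_*=\min_r\mu(r),\qquad \delta_*=\tfrac12\min(m_*,\mu_*),\qquad\Gamma=\sum_rm(r)+\sum_{s,r}c(s,r).$$

Since $\psi(q)\le q$, and $\ell(a,b)=b-a$ when $a\le b$, we have
$$(b-a)_+\le\ell(a,b)\le b, \tag{8}$$
with equality on the left if $a\le b$ or $a/b\in\mathbb N$. For an integer $k\ge0$ and $k\le a/b\le k+1$,
$$\ell(a,b)=(2k+1)b-a-k(k+1)b^2/a,$$
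and both partial derivatives lie in $[-1,1]$. As $\ell$ is continuous, it follows that $L$ is globally Lipschitz. Also
$$m_*|y|\le L(x,y)\le\Gamma|y|. \tag{9}$$

### 5.1. Martingale decomposition

Let $V_t=\mathbb E[(\eta_{t+1}(h)-\eta_t(g))^2\mid\mathcal F_t]$ and $m_t(r)=\eta_t(\mathbb 1_r\sigma^2)$.

**Proposition 6.** *We have $T\operatorname{Var}\theta_T=\langle V_t\rangle_T+o(1)$ and*
$$V_t=\frac1N\sum_rm_t(r)W_t(r)+\operatorname{Var}(\hat\eta_t(g)\mid\mathcal F_t). \tag{10}$$

*Proof.* Since $f-\mu(f)=h-g$,
$$T\bigl(\theta_T-\mu(f)\bigr)=\sum_{t=0}^{T-1}\bigl(\eta_{t+1}(h)-\eta_t(g)\bigr)+\eta_0(g)-\eta_T(g).$$
By (6), the summands are bounded martingale differences. The last two terms are bounded, which proves the first claim.

Conditional independence in the mutation step gives
$$\operatorname{Var}(\eta_{t+1}(h)\mid\hat{\mathcal F}_t)=\sum_i(\hat\omega_t^i)^2\sigma^2(\hat\xi_t^i)=\frac1N\sum_rW_t(r)\,\hat\eta_t(\mathbb 1_r\sigma^2). \tag{11}$$
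Now (10) follows from (6) and the law of total variance. ∎

### 5.2. Variance from selection

For $t\ge1$, define
$$c_t(s,r)=\min_a\sum_{i\in G_t(s,r)}\omega_t^i\bigl(g(\xi_t^i)-a\bigr)^2.$$
Let $L_t$ be the function (3) with $m_t,c_t$ in place of $m,c$.

**Proposition 7.** *For symmetric resampling and $t\ge1$,*
$$NV_t\ge L_t(W_{t-1},W_t).$$
*Shuffled systematic resampling is symmetric, is stable with $\kappa=1+R^2$, and satisfies*
$$NV_t\le L_t(W_{t-1},W_t)+C|W_t|^2/N.$$

*Proof.* All moments are conditional on $\mathcal F_t$. Fix a bounded $\varphi$ and a nonempty group $G=G_t(s,r)$ of size $n$. Each member has $q_G=W_{t-1}(s)/W_t(r)$ children on average, each of weight $w_G=W_t(r)/N$. Let $\bar\varphi_G$ be the mean of $\varphi(\xi_t^i)$ over $G$, and set
$$H_G=\sum_{i\in G}C_t^i\bigl(\varphi(\xi_t^i)-\bar\varphi_G\bigr),\qquad \Sigma_G=\sum_{i\in G}C_t^i,\qquad d_G=\sum_{i\in G}\bigl(\varphi(\xi_t^i)-\bar\varphi_G\bigr)^2.$$
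Then $\hat\eta_t(\varphi)=\sum_Gw_G(H_G+\Sigma_G\bar\varphi_G)$.

By symmetry, $H_G$ has mean zero given $\Sigma_G$ and the counts outside $G$. So $H_G$ is uncorrelated with every other $H_{G'}$ and with every $\Sigma_{G'}$. Exchangeability also gives $\operatorname{Var}H_G=\gamma_Gd_G$, where
$$\gamma_G=\operatorname{Var}C_t^i-\operatorname{Cov}(C_t^i,C_t^j),\qquad i\ne j\text{ in }G.$$
If $n=1$, then $d_G=0$ and we set $\gamma_G=\psi(q_G)$. Therefore
$$\operatorname{Var}\hat\eta_t(\varphi)=\sum_Gw_G^2\gamma_Gd_G+\operatorname{Var}\Bigl(\sum_Gw_G\Sigma_G\bar\varphi_G\Bigr). \tag{12}$$

The least variance of an integer-valued variable with mean $q$ is $\psi(q)$, attained by a variable with values $\lfloor q\rfloor,\lceil q\rceil$. Hence $\gamma_G\ge\psi(q_G)$. For $\varphi=g$ we have $c_t(s,r)=W_{t-1}(s)d_G/N$, so
$$w_G^2\psi(q_G)d_G=\frac1N\,\ell\bigl(W_{t-1}(s),W_t(r)\bigr)\,c_t(s,r). \tag{13}$$
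With (10) and (12), this proves the lower bound.

Now consider shuffled systematic resampling. It is invariant under permutations within groups by construction. Both $C_t^i$ and $\Sigma_G$ count the points of $U+\mathbb Z$ in an interval. Thus $\operatorname{Var}C_t^i=\psi(q_G)$ and $\operatorname{Var}\Sigma_G=\psi(nq_G)$. Comparison with a sum of $n$ independent counts shows that $\psi(nq_G)\le n\psi(q_G)$. Expanding $\operatorname{Var}\Sigma_G$, we get for $n\ge2$
$$-\frac{\psi(q_G)}{n-1}\le\operatorname{Cov}(C_t^i,C_t^j)\le0.$$
This proves symmetry. Since $\psi\le1/4$ and $d_G\le n\|\varphi\|^2$, it also gives $(\gamma_G-\psi(q_G))d_G\le\|\varphi\|^2/2$.

The bins are independent, each contains at most $R$ groups, and $\operatorname{Var}\Sigma_G\le1/4$. So (12) yields
$$\operatorname{Var}\hat\eta_t(\varphi)\le\sum_Gw_G^2\psi(q_G)d_G+R^2\|\varphi\|^2\sum_{r\text{ occupied}}\bigl(W_t(r)/N\bigr)^2.$$
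Taking $\varphi=g$ and using (13) gives the upper bound on $NV_t$. For stability, note that the first sum is at most $\|\varphi\|^2\sum_Gw_G^2\,q_G\,\#G=\|\varphi\|^2\Omega_t$, and the sum over occupied bins is at most $\Omega_t$. ∎

### 5.3. Fluctuations of the ensemble

Let $\delta_t$ be the largest of the numbers
$$|\omega_t(r)-\mu(r)|,\qquad|m_t(r)-m(r)|,\qquad|c_t(s,r)-c(s,r)|.$$
By (8),
$$|L_t(x,y)-L(x,y)|\le(R+R^2)\,|y|\,\delta_t. \tag{14}$$

**Proposition 8.** *For stable resampling and any allocation rule,*
$$\langle\delta_t\rangle_T\le C\langle\Omega_t\rangle_T^{1/2}+o(1).$$

*Proof.* For a function $\Phi$ of two states with $\|\Phi\|\le1$, set
$$\zeta_t(\Phi)=\sum_i\omega_t^i\Phi(\hat\xi_{t-1}^i,\xi_t^i)-\mathbb E\Phi(X_0,X_1),\qquad \varphi(\xi)=\int K(\xi,d\xi')\Phi(\xi,\xi')-\mathbb E\Phi(X_0,X_1).$$
Then $\mu(\varphi)=0$, so $\|K^j\varphi\|\le2A\rho^j$. For $t\ge2$,
$$\begin{aligned}\zeta_t(\Phi)={}&\bigl[\zeta_t(\Phi)-\hat\eta_{t-1}(\varphi)\bigr]+\bigl[\hat\eta_{t-1}(\varphi)-\eta_{t-1}(\varphi)\bigr]\\&+\sum_{k=1}^{t-2}\bigl[\eta_{k+1}(K^{t-2-k}\varphi)-\eta_k(K^{t-1-k}\varphi)\bigr]+\eta_1(K^{t-2}\varphi).\end{aligned}$$
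The brackets are orthogonal martingale differences. Stability and the independence of mutations give
$$\mathbb E\,\zeta_t(\Phi)^2\le C\rho^{2t}+C\sum_{k=1}^{t-1}\rho^{2(t-k)}\,\mathbb E\Omega_k.$$
Hence $\langle\zeta_t(\Phi)^2\rangle_T\le C\langle\Omega_t\rangle_T+o(1)$.

The minima defining $c_t$ and $c$ can be restricted to $|a|\le\|g\|$. Expanding the squares, we see that $\delta_t$ is at most a constant times a sum of finitely many terms $|\zeta_t(\Phi)|$, with fixed functions $\Phi$. Cauchy–Schwarz completes the proof. ∎

### 5.4. The cycle problem

An arbitrary allocation rule can produce unbounded rescaled weights. A bounded potential lets us control them. Let $\Lambda_n(B)$ be the least mean cost of a cycle $x^{v_1},\dots,x^{v_n}$ with all $v_k\in[1,B]^{\mathcal R}$.

**Proposition 9.** *There is a bounded Lipschitz function $\Psi\le0$ on $(0,\infty)^{\mathcal R}$ such that*
$$L(x,y)\ge\Lambda+\Psi(x)-\Psi(y)\qquad\text{for all }x\in(0,\infty)^{\mathcal R},\ y\in\mathcal W. \tag{15}$$
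*Moreover, there is $B_0$ such that $\lim_n\Lambda_n(B)=\Lambda$ for all $B\ge B_0$.*

*Proof.* Define
$$\Psi(x)=\inf\Bigl\{\sum_{k=1}^n\bigl(L(x_{k-1},x_k)-\Lambda\bigr):\ n\ge0,\ x_0=x,\ x_1,\dots,x_n\in\mathcal W\Bigr\}.$$
The empty sum gives $\Psi\le0$.

For a lower bound, consider a sum with a negative term, and let $j$ be the first such index. By (9), $|x_j|\le\Lambda/m_*$. The cycle $x_j,\dots,x_n,x_j$ has mean cost at least $\Lambda$. Therefore
$$\sum_{k=j}^n\bigl(L(x_{k-1},x_k)-\Lambda\bigr)\ge-L(x_n,x_j)\ge-\Gamma\Lambda/m_*.$$
So $\Psi$ is bounded. It is Lipschitz, being an infimum of uniformly Lipschitz functions. Restricting the infimum to paths with $x_1=y$ gives (15).

Set $D=1+(\Lambda+\|\Psi\|+1)/m_*$. By (9), the slack in (15) is at least 1 when $|y|>D$. Take a cycle of mean cost at most $\Lambda+\varepsilon$. Its mean slack is at most $\varepsilon$, so at most a fraction $\varepsilon$ of its points have norm above $D$. Replace those points by the constant vector $1$. This changes at most a fraction $2\varepsilon$ of the terms, and each new term is at most $\Gamma D$.

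Any $x\in\mathcal W$ with $|x|\le D$ equals $x^v$ for $v=|x|/x$. Since $x(r)\ge\mu(r)$, this $v$ takes values in $[1,B_0]$, where $B_0=D/\mu_*$. Repeat the modified cycle periodically and close it after $n$ steps. For $B\ge B_0$ this gives
$$\limsup_n\Lambda_n(B)\le\Lambda+(1+2\Gamma D)\varepsilon.$$
Finally, $\varepsilon$ is arbitrary and $\Lambda_n(B)\ge\Lambda$. ∎

### 5.5. The lower bound

*Proof of Theorem 2(a).* We claim that for every $t\ge1$,
$$NV_t\ge\Lambda+\Psi(W_{t-1})-\Psi(W_t)-C\delta_t. \tag{16}$$
There are three cases.

If $\delta_t>\delta_*$, the right side is nonpositive once $C\ge(\Lambda+\|\Psi\|)/\delta_*$.

If $\delta_t\le\delta_*$ and $|W_t|>2D$, then (10) gives $NV_t\ge m_*|W_t|/2\ge\Lambda+\|\Psi\|$.

If $\delta_t\le\delta_*$ and $|W_t|\le2D$, then every bin is occupied. The vector
$$y(r)=\frac{N\mu(r)}{N_t(r)}=W_t(r)\,\frac{\mu(r)}{\omega_t(r)}$$
lies in $\mathcal W$ and satisfies $|y-W_t|\le C\delta_t$. Proposition 7, (14) and the Lipschitz property of $L$ give $NV_t\ge L(W_{t-1},y)-C\delta_t$. Now (15) and the Lipschitz property of $\Psi$ give (16).

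Average (16) over $t$. The potential telescopes, and Proposition 8 yields
$$N\langle V_t\rangle_T\ge\Lambda-C\langle\Omega_t\rangle_T^{1/2}-o(1). \tag{17}$$
It remains to bound $\Omega_t$. For any $\varepsilon>0$,
$$\Omega_t\le\varepsilon^{-2}\sum_i(\hat\omega_t^i)^2\sigma^2(\hat\xi_t^i)+\hat\eta_t(\sigma<\varepsilon).$$
By (1), (6), (10) and (11), it follows that
$$\langle\Omega_t\rangle_T\le\varepsilon^{-2}\langle V_t\rangle_T+\mu(\sigma<\varepsilon)+o(1).$$
For each $T$, either $N\langle V_t\rangle_T\ge\Lambda$, or we may insert $\langle V_t\rangle_T<\Lambda/N$ here and then use (17). In both cases,
$$N\langle V_t\rangle_T\ge\Lambda-C\Bigl(\frac1{\varepsilon\sqrt N}+\sqrt{\mu(\sigma<\varepsilon)}\Bigr)-o(1).$$
Apply Proposition 6 and optimize over $\varepsilon$. ∎

### 5.6. The variance of a given value function

**Proposition 10.** *Use allocation (2) with $\mathcal F_t$-measurable value functions $v_t\in[1,B]^{\mathcal R}$, and put $x_t=x^{v_t}$. For stable, symmetric resampling,*
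$$NT\operatorname{Var}\theta_T\ge\langle L(x_{t-1},x_t)\rangle_T-CB^2N^{-1/2}-o(1).$$
*For shuffled systematic resampling, also*
$$NT\operatorname{Var}\theta_T\le\langle L(x_{t-1},x_t)\rangle_T+CB^2N^{-1/2}+o(1).$$
*Both statements hold for uniform allocation, with $x_t(r)=R\mu(r)$ and $B=R$.*

*Proof.* In an occupied bin let $y_t(r)=\omega_t(r)/p_t(r)$. For either kind of allocation, $y_t(r)\le B$ and $x_t(r)\le B$. By (7) and $N\ge2R$, we have $N_t(r)\ge Np_t(r)/2$. Hence $|W_t|\le2B$ and
$$\Omega_t=\frac1N\sum_r\omega_t(r)W_t(r)\le\frac{2B}N.$$
Proposition 8 gives $\langle\delta_t\rangle_T\le C\sqrt{B/N}+o(1)$.

Suppose $\delta_t\le\delta_*$. Then all bins are occupied, $|y_t-x_t|\le RB\delta_t$, and $N_t(r)\ge N\mu_*/(4B)$. By (7),
$$|W_t(r)-y_t(r)|=y_t(r)\,\frac{|Np_t(r)-N_t(r)|}{N_t(r)}\le\frac{CB^2}N.$$
Thus $|W_t-x_t|\le C(B\delta_t+B^2/N)$. The same bound holds when $\delta_t>\delta_*$, because $|W_t-x_t|\le2B$.

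With (14) and the Lipschitz property of $L$, we obtain for $t\ge2$
$$|L_t(W_{t-1},W_t)-L(x_{t-1},x_t)|\le C\bigl(B\delta_{t-1}+B\delta_t+B^2/N\bigr).$$
Average over $t$ and apply Propositions 6 and 7. ∎

*Proof of Theorem 2(b).* Divide time into epochs as in Algorithm 4. In epoch $k$, run through a cycle that attains $\Lambda_k(B_0)$. Up to time $T$, the epoch boundaries and the last incomplete epoch involve $O(\sqrt T)$ terms, each of bounded cost. Proposition 9 therefore gives $\langle L(x_{t-1},x_t)\rangle_T\to\Lambda$. Apply Proposition 10. ∎

### 5.7. Powers of two

*Proof of Theorem 3.* Define
$$L_0(x)=\sum_rm(r)x(r)+\sum_{s,r}c(s,r)\bigl(x(r)-x(s)\bigr)_+=\int_0^\infty F(\{x>z\})\,dz.$$
We have $\lambda_1\ge m_*$. Using $S_{j+1}$ as a competitor in the definition of $\lambda_j$ shows that $\lambda_{j+1}\ge\lambda_j$. Since $0\le F\le\Gamma$,
$$m_*\le\lambda_1\le\lambda_2\le\dots\le\Gamma/\mu_*. \tag{18}$$

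The function $F$ is additive plus a directed cut function, so it is submodular. For any $S$, submodularity applied to $S\cap S_j$ and $S_{j-1}$ gives
$$F(S\cap S_j)-F(S\cap S_{j-1})\ge F\bigl((S\cap S_j)\cup S_{j-1}\bigr)-F(S_{j-1})\ge\lambda_j\,\mu\bigl(S\cap(S_j\setminus S_{j-1})\bigr).$$
Summing over $j$ yields $F(S)\ge\sum_{r\in S}\mu(r)v^*(r)^2$, with equality when $S$ is one of the $S_j$. Integrating over level sets,
$$L_0(x)\ge\sum_r\mu(r)v^*(r)^2x(r). \tag{19}$$
By (18), equality holds whenever $x$ is a nonincreasing function of $v^*$.

Take a cycle in $\mathcal W$ and let $\bar x$ be the mean of its points. By (8) and convexity of $(\cdot)_+$, its mean cost is at least $L_0(\bar x)$. Convexity also gives $\sum_r\mu(r)/\bar x(r)\le1$. So (19) and Cauchy–Schwarz imply $L_0(\bar x)\ge\Lambda_0$. This proves $\Lambda\ge\Lambda_0$. The middle inequality in (5) is the case $n=1$ of (4).

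All ratios of entries of $x^{v_u}$ are integer powers of two. Each ratio is thus at most 1 or an integer, so equality holds on the left of (8). Also $x^{v_u}$ is a nonincreasing function of $v^*$, so equality holds in (19). Therefore
$$L(x^{v_u},x^{v_u})=\Bigl(\sum_r\mu(r)v_u(r)\Bigr)\Bigl(\sum_r\mu(r)\frac{v^*(r)^2}{v_u(r)}\Bigr).$$
If $u$ is uniform on $[0,1)$, then so is $\log_2(v_u(r)/v^*(r))$ for each $r$. The two factors then have means $\sqrt{\Lambda_0}/\ln2$ and $\sqrt{\Lambda_0}/(2\ln2)$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{L(x^{v_u},x^{v_u})}\le\sqrt{\alpha\Lambda_0}.$$
This proves (5). The variance bound follows from Proposition 10. ∎

The proof of (5) uses only that $\mu$ is a positive probability vector on $\mathcal R$, that $m>0$, and that $c\ge0$. It therefore applies to estimated coefficients too.

### 5.8. Self-tuning

*Proof of Theorem 2(c).* By (1), the mean of a score at $\xi$ converges to $g(\xi)-g(\xi_*)$, uniformly in $\xi$, as its length grows. So the conditional mean of each record given $X$ converges uniformly to a bounded function of $X$. The scores are conditionally independent, and $f+g=h+\mu(f)$. Hence the $\mu$-integrals of the limiting functions are
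$$\mu(r),\qquad m(r),\qquad\mathbb E\bigl[\mathbb 1_{X_0\in s,\,X_1\in r}\,(g(X_1)-g(\xi_*))^j\bigr],\quad j=0,1,2. \tag{20}$$

Let $t_k$ be the first generation of epoch $k$. Given $\mathcal F_{t_{k-1}}$, which contains all earlier probes, the point $X$ of probe $k$ has law $\eta_{t_{k-1}}K^{k-1}$ by (6). By (1), the conditional means of the records given $\mathcal F_{t_{k-1}}$ converge to (20).

The records of probe $k$ are $O(\log^2(k+1))$. After subtracting their conditional means and dividing by $k$, they are the increments of an $L^2$-bounded martingale. Kronecker's lemma shows that the averaged records converge almost surely to (20).

Thus $\tilde\mu\to\mu$ and $\tilde m\to m$. If $\mathbb P(X_0\in s,X_1\in r)>0$, then $\tilde c(s,r)\to c(s,r)$ by continuity. Otherwise $0\le\tilde c(s,r)\le(a_2)_+\to0=c(s,r)$. Almost surely, then, the estimated cost converges to the true cost uniformly over pairs in $[1,B]^{\mathcal R}$.

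For the full version, take $N$ large enough that $B\ge B_0$. By uniform convergence and uniform continuity, the true mean cost of the cycle chosen in epoch $k$ differs from $\Lambda_k(B)$ by a quantity tending to zero. So it converges to $\Lambda$ by Proposition 9.

For the fast version, also take $B\ge3\sqrt{\Gamma/(m_*\mu_*)}$. By (18), applied to the estimates, the fallback $v\equiv1$ is used only finitely often. By (5), the estimated cost of the chosen function is then at most $\alpha$ times the estimated mean cost of any cycle of value functions. Compare with fixed cycles in $[1,B_0]^{\mathcal R}$ whose true mean costs approach $\Lambda$. This shows that the true cost in epoch $k$ has upper limit at most $\alpha\Lambda$.

In both versions, epoch boundaries are negligible as in the proof of (b), and all costs are at most $\Gamma B$. By the reverse Fatou lemma, $\limsup_T\langle L(x_{t-1},x_t)\rangle_T$ is at most $\Lambda$ or $\alpha\Lambda$, respectively. Proposition 10 with $B=\log N$ completes the proof. ∎

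### 5.9. Resampling without symmetry

A scheme that knows $g$ can remove the selection variance to leading order by sorting, an idea that goes back to Kitagawa [11]; see also [10, 18]. In *sorted stratified resampling*, the intervals of Section 3.1 are arranged by increasing $g(\xi_t^i)$. The children are then selected by independent uniform points, one in each interval $[j-1,j)$. The argument above gives the exact optimum in this setting as well.

**Theorem 11.** *Let $\Lambda_{\rm mut}=\bigl(\sum_r\sqrt{\mu(r)m(r)}\bigr)^2$. Under the assumptions of Section 2, every allocation rule with any stable resampling scheme satisfies*
$$\liminf_{T\to\infty}NT\operatorname{Var}\theta_T\ge\Lambda_{\rm mut}-C\tau_N.$$
*Sorted stratified resampling is stable, and with $v_t(r)=\sqrt{m(r)/\mu(r)}$ it satisfies*
$$\limsup_{T\to\infty}NT\operatorname{Var}\theta_T\le\Lambda_{\rm mut}+CN^{-1/2}.$$

*Proof.* Replace $c$ and $c_t$ by zero in $L$ and $L_t$. By Cauchy–Schwarz, the infimum (4) becomes $\Lambda_{\rm mut}$, and it is attained at $x^v$ for the stated $v$. The inequality $NV_t\ge L_t(W_{t-1},W_t)$ now follows directly from (10). That inequality was the only use of symmetry in Section 5.5, so the lower bound follows.

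In stratified resampling the children are conditionally independent, so the scheme is stable. After sorting, the value of $g$ at the $j$-th child of a bin ranges over an interval of some length $d_j$, where $\sum_jd_j\le2\|g\|$. The selection variance in bin $r$ is therefore at most
$$\Bigl(\frac{W_t(r)}N\Bigr)^2\sum_j\frac{d_j^2}4\le\frac{\|g\|^2W_t(r)^2}{N^2}.$$
So the upper bound of Proposition 7 holds with $c_t=0$, and the proof of Proposition 10 applies unchanged. ∎

The value function in Theorem 11 is the steady-state form of the rule in [4]. That rule is thus asymptotically optimal when particles can be sorted by the exact function $g$. For stable, symmetric resampling the optimum is instead (4), and Proposition 5 shows that the rule can then miss it by an arbitrarily large factor.
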